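# Sign Preservation with Gaussians and Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the labels in a binary classification problem are independent of the input and that one label is more likely. We ask whether Tikhonov regularization with a Gaussian kernel and a convex loss predicts that label. On the line its data-free limit always does, and it is bounded by 2 for every marginal distribution, kernel width and regularization parameter. In dimension $n\ge2$ it can predict the opposite label, and the smallest mass that it can classify correctly has exact order $(3/4)^{n/2}$. Under strong regularization the learning algorithm inherits this failure for a generic marginal distribution, while on the line it remains consistent for every distribution. The main tool is a maximum principle that pairs a forward and a backward solution of the heat equation. It also shows that the Gaussian interpolant of the constant 1 at arbitrary real nodes lies strictly between 0 and 2.

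**Keywords:** binary classification, Gaussian kernel, convex loss, regularizing function, maximum principle, consistency

## 1. Introduction

This paper asks when regularized classification with a Gaussian kernel recovers a constant Bayes rule.

We use the setting of Xiang and Zhou (2009). Let $X=[0,1]^n$ and $Y=\{1,-1\}$. A probability distribution $\rho$ on $Z=X\times Y$ has marginal $\rho_X$ and regression function $f_\rho(x)=P(1|x)-P(-1|x)$. The misclassification error $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$ is minimized by $f_c=\mathrm{sgn}(f_\rho)$, where $\mathrm{sgn}(0)=1$.

**Definition 1** *A classifying loss is a convex function $\phi:\mathbb R\to\mathbb R_+$ that has a negative derivative at 0 and has 1 as its smallest zero.*

The least-square loss $\phi_{ls}(t)=(1-t)^2$, the hinge loss and its powers, and the exponential-hinge loss $(e^{1-t}-1)_+$ are of this type.

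Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $K^\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$ on $\mathbb R^n$, with norm $\|\cdot\|$. For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the learning algorithm and its data-free limit are

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|^2\Big\},\tag{1}$$

$$\widetilde f_{\sigma,\lambda}=\arg\min_{f\in\mathcal H_\sigma}\big\{\mathcal E^\phi(f)+\lambda\|f\|^2\big\},\qquad \mathcal E^\phi(f)=\int_Z\phi(yf(x))\,d\rho.\tag{2}$$

When $m\to\infty$ we take

$$\lambda=m^{-\gamma},\qquad\sigma=\lambda^\zeta,\qquad\gamma,\zeta>0.\tag{3}$$

Xiang and Zhou derive learning rates for $\zeta<1/n$. Lacking a uniform bound for $\widetilde f_{\sigma,\lambda}$, they replace it by another function (their Remark 2). They also compare losses on a distribution whose Bayes rule is constant (their Examples 1 and 2).

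This suggests examining $\widetilde f_{\sigma,\lambda}$ itself on the simplest such distributions, those with $f_\rho\equiv u>0$. Is it positive? If not, on how much of the mass can it be negative? We illustrate the answer with the least-square loss and no noise.

**Theorem 1** *Let $\phi=\phi_{ls}$ and $y=1$ almost surely. There is an absolute constant $C$ such that the following hold.*

*(a) If $n=1$, then $0<\widetilde f_{\sigma,\lambda}<2$ on $\mathbb R$ for all $\rho_X,\sigma,\lambda$.*

*(b) If $n\ge2$, then $\widetilde f_{\sigma,\lambda}$ can be negative on a set of positive mass, and*

$$\tfrac16\,(3/4)^{n/2}\le\inf_{\rho_X,\sigma,\lambda}\rho_X\{\widetilde f_{\sigma,\lambda}\ge0\}\le C\,(3/4)^{n/2}.$$

*(c) If $n\ge2$ and (3) holds with $\gamma<1$ and $\zeta>1/n$, then for some $\rho_X$ independent of $m$,*

$$\limsup_{m\to\infty}\mathbf E\,\mathcal R(\mathrm{sgn}(f_{\mathbf z}))\ge1-C\,(3/4)^{n/2}.$$

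Thus in high dimension a classifier trained only on the label $1$ can predict $-1$ for nearly all inputs. Theorems 2 to 4 treat general classifying losses. Theorem 5 shows that on the line the algorithm is consistent for every distribution in the range $\zeta\ge1$, $\gamma\zeta<1$.

**Remark 1** The error analyses of Steinwart and Scovel (2007), Xiang and Zhou (2009), Lin et al. (2017) and Hamm and Steinwart (2021) control the sign through the excess generalization error. They give no information when that error stays large.

The closest earlier work is Vert and Vert (2006). For marginals with a density, they proved consistency with a normalized Gaussian kernel and a fixed regularization parameter, which corresponds to $\zeta=1/n$. Our results show that distribution-free consistency extends beyond this value only when $n=1$.

Long and Servedio (2010) showed that label noise can defeat convex losses over a finite-dimensional class. In Theorem 1 there is no noise, and the hypothesis space is dense in $C(X)$.

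## 2. Two Properties of Gaussians and Key Bounds

For a finite signed measure $\alpha$, write $K^\sigma\alpha=\int K^\sigma_x\,d\alpha(x)$, where $K^\sigma_x=K^\sigma(\cdot,x)$. Then $\langle F,K^\sigma\alpha\rangle=\int F\,d\alpha$ for $F\in\mathcal H_\sigma$.

### 2.1 A Maximum Principle on the Line

Let $n=1$ and $G_\sigma(x)=(\sqrt\pi\sigma)^{-1}e^{-x^2/\sigma^2}$, a probability density. By the Fourier description of $\mathcal H_\sigma$, the map $g\mapsto G_\sigma*g$ is a bijection from $L^2(\mathbb R)$ onto $\mathcal H_\sigma$, and

$$\|G_\sigma*g\|^2=(\sqrt{2\pi}\sigma)^{-1}\|g\|_{L^2}^2.\tag{4}$$

The function $K^\sigma\alpha$ corresponds to $g=\sqrt{2\pi}\sigma\,G_\sigma*\alpha$.

**Proposition 1** *Let $\alpha$ be a compactly supported finite signed measure on $\mathbb R$, and write $f=K^\sigma\alpha=G_\sigma*g$. If $(t-f)\alpha$ is a nonnegative measure for some $t>0$, then $0\le g\le2t$. In particular, either $f=0$ or $0<f<2t$ on $\mathbb R$.*

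The proof is in Appendix A.

**Remark 2** For the interpolant of the constant 1 at finitely many nodes, $(1-f)\alpha=0$. Hence the Gaussian cardinal functions of arbitrary real nodes have a sum in $(0,2)$.

This sum is the denominator in the rescaled interpolation method of Deparis et al. (2014). De Marchi et al. (2016) deduce that it does not vanish from an error estimate, for suitably dense nodes. For Gaussians on the line, Proposition 1 removes every condition on the nodes and the width.

### 2.2 An Inequality Valid for All Marginals

**Lemma 1** *Let $\nu\neq0$ be a compactly supported finite positive measure on $\mathbb R^n$. Then*

$$\int\frac{F^2}{K^\sigma\nu}\,d\nu\le\|F\|^2\qquad\forall F\in\mathcal H_\sigma.\tag{5}$$

*Consequently, for every $t\in\mathbb R^n$,*

$$\int\frac{K^\sigma_t}{K^\sigma\nu}\,d\nu\le(4/3)^{n/2},\qquad\int\frac{\sqrt{K^\sigma_t}}{K^\sigma\nu}\,d\nu\le(16/7)^{n/2}.\tag{6}$$

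**Proof** Let $q=F/K^\sigma\nu$ and let $J$ be the integral in (5). The inequality $2q(x)q(x')\le q(x)^2+q(x')^2$ gives $\|K^\sigma(q\nu)\|^2\le J$. Hence $J=\langle F,K^\sigma(q\nu)\rangle\le\|F\|\sqrt J$, which proves (5).

For $A>1$, the function $F(x)=\exp\{-|x-t|^2/(2A\sigma^2)\}$ equals $A^{n/2}K^\sigma\nu_A$, where $\nu_A$ is normal with mean $t$ and covariance $(A-1)\sigma^2I$. Thus

$$\|F\|^2=A^{n/2}\int F\,d\nu_A=A^n(2A-1)^{-n/2}.$$

Taking $A=2$ and $A=4$ gives (6). ■

The argument for (5) is the Schur test. Bounds like (6), with constants obtained by covering, are classical in kernel regression (Devroye and Krzyżak, 1989). Estimate (10) below shows that the first constant in (6) is optimal up to an absolute factor.

### 2.3 Key Bounds

Let $\kappa=|\phi'(0)|$, and let $L$ be the largest absolute value of a subgradient of $\phi$ on $[-1,1]$. Define

$$Q_u(t)=\tfrac{1+u}2\phi(t)+\tfrac{1-u}2\phi(-t),$$

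so that $\mathcal E^\phi(f)=\int Q_{f_\rho(x)}(f(x))\,d\rho_X$ and $Q_u'(0)=-\kappa u$. For $0<u\le1$, the function $Q_u$ is nondecreasing on $[1,\infty)$ and has a minimizer $t_u\in(0,1]$.

**Theorem 2** *Let $n=1$, let $\phi$ be a classifying loss, and let $f_\rho\equiv u\in(0,1]$. Then $0<\widetilde f_{\sigma,\lambda}<2t_u$ on $\mathbb R$ for all $\rho_X,\sigma,\lambda$.*

**Definition 2** *The guaranteed mass $\theta_n(\phi,u)$ is the infimum of $\rho_X\{\widetilde f_{\sigma,\lambda}\ge0\}$ over all $\sigma,\lambda>0$ and all $\rho$ with $f_\rho\equiv u$.*

Theorem 2 gives $\theta_1(\phi,u)=1$.

**Theorem 3** *Let $\phi$ be a classifying loss and $0<u\le1$.*

*(a) If $f_\rho\ge u$ on $X$, then $\rho_X\{\widetilde f_{\sigma,\lambda}>0\}\ge\frac{\kappa u}{3L}(3/4)^{n/2}$ for all $\sigma,\lambda$.*

*(b) If $Q_u$ has a unique minimizer, then for all $n\ge2$,*

$$\theta_n(\phi,u)<1\qquad\text{and}\qquad\theta_n(\phi,u)\le C_{\phi,u}(3/4)^{n/2},$$

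*where $C_{\phi,u}$ does not depend on $n$.*

For the losses listed after Definition 1, uniqueness holds for every $u<1$. For $\phi_{ls}$ it also holds at $u=1$.

For an arbitrary classifying loss it holds outside a countable set of values $u$. Indeed, for $u<1$ the minimizers form an interval in $(0,1]$. The intervals for two different values of $u$ have disjoint interiors, since otherwise $\phi$ would be constant on their overlap.

## 3. Analysis of the Data-Free Limit

We use the optimality condition for (2) (De Vito et al., 2004). For any compactly supported finite positive measure $\rho$, the minimizer $f$ satisfies

$$2\lambda f=\int a(x,y)K^\sigma_x\,d\rho,\qquad a(x,y)\in-y\,\partial\phi(yf(x)),\tag{7}$$

with $a$ bounded and measurable. No growth condition is needed, because $f$ is bounded and $\phi$ may be continued affinely outside a large interval. Averaging over $y$ gives

$$2\lambda f=K^\sigma(b\rho_X),\qquad b(x)\in-\partial Q_{f_\rho(x)}(f(x)).\tag{8}$$

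### 3.1 Proof of Theorem 2

Since $\partial Q_u$ is monotone and $0\in\partial Q_u(t_u)$, condition (8) gives $(t_u-f)b\ge0$. Also $f\ne0$, since otherwise $b=\kappa u>0$, contradicting (8). Apply Proposition 1 with $\alpha=b\rho_X/(2\lambda)$. ■

### 3.2 Proof of Theorem 3

*(a)* Let $f=\widetilde f_{\sigma,\lambda}$, $X_+=\{x\in X:f(x)>0\}$ and $X_-=X\setminus X_+$. By (8), $\int bf\,d\rho_X=2\lambda\|f\|^2\ge0$.

On $X_-$ we have $b\ge\kappa u$, so $bf\le0$. Where $f>1$ we have $bf\le-|b|$, and where $0<f\le1$ we have $|b|\le L$. Therefore

$$\int_{X_+}|b|\,d\rho_X\le2L\,\rho_X(X_+).$$

We may assume $\rho_X(X_-)>0$. Let $\nu=b\rho_X|_{X_-}$ and $\nu'=|b|\rho_X|_{X_+}$. On $X_-$, the inequality $f\le0$ and (8) imply $K^\sigma\nu\le K^\sigma\nu'$. By Fubini's theorem and (6),

$$\kappa u\,\rho_X(X_-)\le\nu(X)\le\int\frac{K^\sigma\nu'}{K^\sigma\nu}\,d\nu\le2L\,(4/3)^{n/2}\rho_X(X_+).$$

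Since $\kappa u\le L$, part (a) follows.

*(b)* For a compactly supported positive measure $\mu$ of finite total mass $|\mu|$, let $f_\mu$ minimize

$$\int Q_u(f)\,d\mu+\|f\|^2\qquad\text{over }\mathcal H_1.\tag{9}$$

A dilation and a translation move the support into $X$ and turn (9) into (2), with $\lambda=1/|\mu|$. Hence $\theta_n(\phi,u)=\inf_\mu\mu\{f_\mu\ge0\}/|\mu|$.

*Step 1. A negative value in the plane.* Take $v_0=(0,\frac14)$ and $v_\pm=(\pm\frac12,0)$. The interpolant of 1 at these points is $I=c_0K^1_{v_0}+c_1(K^1_{v_+}+K^1_{v_-})$, where

$$c_0=\frac{1+e^{-1/2}-2e^{-5/32}}{1+e^{-1/2}-2e^{-5/16}}<0.$$

The first term of $I$ dominates at $(0,t)$ as $t\to+\infty$. So $I(v_*)<0$ for some $v_*\in\mathbb R^2$.

Let $\mu_0=W(\delta_{v_0}+\delta_{v_+}+\delta_{v_-})$. Comparison with $t_uI$ in (9) gives

$$W\sum_{v\in\{v_0,v_+,v_-\}}\big[Q_u(f_{\mu_0}(v))-Q_u(t_u)\big]\le\|I\|^2.$$

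Since $t_u$ is the unique minimizer, the three values of $f_{\mu_0}$ tend to $t_u$ as $W\to\infty$. As $f_{\mu_0}$ lies in the span of the three kernel functions, it tends to $t_uI$. Fix $W$ such that $f_{\mu_0}(v_*)=-\beta<0$. The numbers $W$ and $\beta$ depend only on $\phi$ and $u$.

Now regard $\mu_0$ as a measure on $\mathbb R^2\times\mathbb R^{n-2}$. Its minimizer becomes $f_0(v,w)=f_{\mu_0}(v)e^{-|w|^2/2}$.

*Step 2. A sphere of small energy.* Put $R^2=\frac23\max\{n-5,0\}$. Let $\omega$ be the uniform probability measure on $S=\{v_*\}\times\{|w|=R\}$. We claim that

$$\|K^1\omega\|^2\le11\,(3/4)^{n/2}e^{-R^2/2}.\tag{10}$$

For $n\le5$ the left side is 1, and the claim holds. For $n\ge6$, the cosine $\tau$ of the angle between two independent points of the sphere has density at most $\sqrt{n-2}\,(1-\tau^2)^{(n-5)/2}$. The second derivative of $\log(1-\tau^2)$ is at most $-2$, so

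$$\log(1-\tau^2)\le\log\tfrac34-\tfrac43(\tau-\tfrac12)-(\tau-\tfrac12)^2.$$

The choice of $R$ cancels the linear term, and we obtain

$$e^{R^2/2}\|K^1\omega\|^2=\mathbf E\,e^{R^2(\tau-1/2)}\le\sqrt{\frac{2\pi(n-2)}{n-5}}\,(3/4)^{(n-5)/2}\le11\,(3/4)^{n/2}.$$

*Step 3. Adding mass on the sphere.* Set

$$\ell=\frac{\beta}{6\kappa u}(4/3)^{n/2},\qquad\mu=\mu_0+\ell\omega,\qquad f=f_\mu.$$

By uniqueness, $f$ is invariant under orthogonal maps of $w$, so it is constant on $S$. Suppose this constant is nonnegative. Then $f-f_0$ equals a constant $\Delta\ge\beta e^{-R^2/2}$ on $S$.

Let $b$ and $b_0$ be the functions in (8) for $f$ and $f_0$. Monotonicity gives $(b-b_0)(f-f_0)\le0$ on the support of $\mu_0$, and $b\le\kappa u$ on $S$. Hence

$$2\|f-f_0\|^2=\int(b-b_0)(f-f_0)\,d\mu_0+\ell\int b\,(f-f_0)\,d\omega\le\ell\kappa u\Delta.$$

On the other hand, $\Delta=\langle f-f_0,K^1\omega\rangle\le\|f-f_0\|\,\|K^1\omega\|$. Together with (10), this yields

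$$\Delta\le\tfrac12\ell\kappa u\|K^1\omega\|^2\le\tfrac{11}{12}\beta e^{-R^2/2},$$

a contradiction. Thus $f<0$ on $S$, and $\theta_n(\phi,u)\le3W/(3W+\ell)$. This proves (b). ■

## 4. Deriving Results for the Learning Algorithm

The next lemma compares $f_{\mathbf z}$ with a bounded function that nearly satisfies (7). The use of a uniformly bounded comparison function to handle fast-growing losses follows Xiang and Zhou (2009).

**Lemma 2** *Let $\chi:Z\to[0,1]$, $h:X\to[-B,B]$ and $a(x,y)\in-y\,\partial\phi(yh(x))$ be measurable. Put*

$$f^\circ=\frac1{2\lambda}\int\chi a\,K^\sigma_x\,d\rho.$$

*Assume that $\int(1-\chi)\,d\rho\le\delta$, that $|f^\circ|\le B$, and that $|f^\circ-h|\le\delta$ almost everywhere with respect to $\chi\rho$. Then*

$$\mathbf E\,\lambda\|f_{\mathbf z}-f^\circ\|^2\le C_{\phi,B}\Big(\delta+\frac1{m\lambda}\Big).$$

**Proof** Where $\chi>0$, convexity gives $\phi(yt)-\phi(yf^\circ)\ge-a(t-f^\circ)-C\delta$ for all real $t$. The left side is also at least $-C$ everywhere, since $\phi\ge0$. Combining these bounds with weights $\chi$ and $1-\chi$ gives

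$$\phi(yt)-\phi(yf^\circ)\ge-\chi a(t-f^\circ)-C\delta-C(1-\chi).$$

Let $d=f_{\mathbf z}-f^\circ$ and $\xi=2\lambda f^\circ-\frac1m\sum_i(\chi a)(x_i,y_i)K^\sigma_{x_i}$. Since $f_{\mathbf z}$ minimizes (1),

$$0\ge\lambda\|d\|^2+\langle\xi,d\rangle-C\delta-\frac Cm\sum_i\big(1-\chi(x_i,y_i)\big).$$

The vector $\xi$ is an average of bounded independent centered vectors, so $\mathbf E\|\xi\|^2\le C/m$. Use $|\langle\xi,d\rangle|\le\frac\lambda2\|d\|^2+\frac1{2\lambda}\|\xi\|^2$ and take expectations. ■

**Theorem 4** *Let $n\ge2$, let $\phi$ be a classifying loss, and let $0<u\le1$. Assume (3) with $\gamma<1$ and $\zeta>1/n$. In the weak topology, there is a dense $G_\delta$ set of marginals for which the distribution with $f_\rho\equiv u$ satisfies*

$$\limsup_{m\to\infty}\mathbf E\,\rho_X\{\mathrm{sgn}(f_{\mathbf z})\ne f_c\}\ge1-\theta_n(\phi,u).$$

**Proof** Write $\theta=\theta_n(\phi,u)$, and draw $x$ from $\rho_X$ independently of $\mathbf z$. Let $\mathcal O_k$ be the set of marginals for which $\mathrm{Prob}\{f_{\mathbf z}(x)<0\}>1-\theta-1/k$ for some $m\ge k$. By Baire's theorem, it suffices to show that each $\mathcal O_k$ is open and dense.

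By strong convexity of (1), the map $(\mathbf z,x)\mapsto f_{\mathbf z}(x)$ is continuous. The event $\{f_{\mathbf z}(x)<0\}$ is therefore open, and its probability is lower semicontinuous in $\rho_X$. So $\mathcal O_k$ is open.

For density, it suffices to approximate a probability measure $\nu$ with finite support in the interior of $X$. Choose $\mu$ in (9) with $\mu\{f_\mu<0\}/|\mu|>1-\theta-1/k$. Put

$$N=\lceil1/(\lambda|\mu|)\rceil,\qquad\lambda'=1/(N|\mu|).$$

Then $N\to\infty$ and $\lambda'/\lambda\to1$. Since $\zeta>1/n$, we also have $N\sigma^n\to0$. Choose $T_m\to\infty$ with $T_m\sigma N^{1/n}\to0$. We can then select distinct points $c_1,\dots,c_N\in T_m\sigma\mathbb Z^n$, within distance $o(1)$ of the support of $\nu$, whose empirical measure tends to $\nu$.

Let $\mu_j$ be the image of $\mu$ under $x\mapsto c_j+\sigma x$. For large $m$ these measures have disjoint supports in $X$. The marginals $\rho_X^{(m)}=\lambda'\sum_j\mu_j$ tend to $\nu$.

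Apply Lemma 2 to $\rho_X^{(m)}$ with $\chi=1$. On the support of $\mu_j$, take $h(x)=f_\mu((x-c_j)/\sigma)$ and the corresponding function $a$ from (7). Then

$$f^\circ=\frac{\lambda'}\lambda\sum_jf_\mu\Big(\frac{\cdot-c_j}\sigma\Big).$$

Gaussian decay and $T_m\to\infty$ show that $f^\circ$ is uniformly bounded, that $f^\circ-h\to0$ uniformly on the support, and that $K^\sigma\rho_X^{(m)}\le C\lambda$. Since $m\lambda\to\infty$, inequality (5) and Lemma 2 give

$$\mathbf E\int(f_{\mathbf z}-f^\circ)^2\,d\rho_X^{(m)}\le C\,\mathbf E\,\lambda\|f_{\mathbf z}-f^\circ\|^2\to0.$$

So $f_{\mathbf z}(x)-h(x)\to0$ in probability. The law of $h(x)$ is that of $f_\mu$ under $\mu/|\mu|$. Hence $\rho_X^{(m)}\in\mathcal O_k$ for large $m$. ■

### 4.1 Proof of Theorem 1

For $\phi_{ls}$ and $u=1$ we have $\kappa=2$ and $L=4$, and $t_u=1$ is the unique minimizer of $Q_u$. Also $\mathcal R(\mathrm{sgn}(f))=\rho_X\{f<0\}$. The three parts follow from Theorems 2, 3 and 4. ■

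### 4.2 Arbitrary Distributions on the Line

On the line, Proposition 1 can be applied separately to pieces on which $f_\rho$ is nearly constant. This leads to the following result, proved in Appendix B.

**Theorem 5** *Let $n=1$, let $\phi$ be a classifying loss, and assume (3) with $\zeta\ge1$ and $\gamma\zeta<1$. Then $\mathbf E\,\mathcal R(\mathrm{sgn}(f_{\mathbf z}))\to\mathcal R(f_c)$ for every distribution $\rho$.*

Combining Theorems 3, 4 and 5 settles the range $1/n<\zeta<1/(\gamma n)$. There, for every classifying loss, algorithm (1) is consistent for all distributions if and only if $n=1$.

## 5. Further Discussion

Three questions remain open.

The first is the best upper constant in Proposition 1. A single interpolation node gives $\max g=\sqrt2\,t$, and we do not know whether $2$ can be replaced by $\sqrt2$.

The second concerns Theorem 4. It gives failure along a subsequence of sample sizes, for marginals obtained by a category argument. We do not know how large the lower limit of the error can be.

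The third concerns an unpenalized offset, which scheme (1) does not have. An offset fits a constant regression function exactly. Its effect when $f_\rho$ takes constant values of opposite signs on separate regions is not treated here.

## Appendix A. A Maximum Principle by Heat Flow

This appendix proves Proposition 1. We begin with a local fact. Its proof uses the description of zeros of heat solutions by Hermite polynomials, an idea going back to Sturm (see Angenent, 1988).

**Lemma 3** *Let $U,V,\Psi$ be smooth on $\mathbb R\times[0,1]$, with*

$$U_s=\tfrac12U_{xx},\qquad V_s=-\tfrac12V_{xx},\qquad\Psi_x=UV,\qquad\Psi_s=\tfrac12(U_xV-UV_x).$$

*Suppose that $x_0$ is a local minimizer of $\Psi(\cdot,s_0)$, and that $U(\cdot,s_0)$ and $V(\cdot,s_0)$ vanish there to finite orders $k,l\ge0$.*

*(a) If $k\ge1$ and $s_0>0$, then $\Psi<\Psi(x_0,s_0)$ at points arbitrarily near $(x_0,s_0)$ with $s<s_0$.*

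*(b) If $k=0$ and $s_0<1$, the same holds at points with $s>s_0$.*

**Proof** Let $c_1,c_2$ be the leading Taylor coefficients of $U(\cdot,s_0)$ and $V(\cdot,s_0)$ at $x_0$. Local minimality forces $k+l$ to be odd and $c_1c_2>0$. Define

$$H_k(x,\tau)=\sum_{0\le i\le k/2}\frac{k!}{i!\,(k-2i)!}\,x^{k-2i}(\tau/2)^i,\qquad A=H_k(x,\tau),\qquad B=H_l(x,-\tau).$$

Taylor's formula and the two heat equations show that, at the point $(x_0+\varepsilon x,s_0+\varepsilon^2\tau)$,

$$\varepsilon^{-k}U\to c_1A,\qquad\varepsilon^{-l}V\to c_2B\qquad(\varepsilon\downarrow0).$$

The convergence is locally uniform, together with derivatives in $x$. Consequently

$$\varepsilon^{-(k+l+1)}\big(\Psi-\Psi(x_0,s_0)\big)\to c_1c_2\Pi,$$

where $\Pi(0,0)=0$, $\Pi_x=AB$ and $\Pi_\tau=\frac12(A_xB-AB_x)$. Euler's identity for parabolic homogeneity gives

$$(k+l+1)\Pi=xAB+\tau(A_xB-AB_x).\tag{11}$$

Recall that $H_k(\cdot,-1)$ is the monic Hermite polynomial. Its zeros are real, simple and symmetric about 0.

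For (a), take $\tau=-1$ and let $x$ be the largest zero of $H_k(\cdot,-1)$. Then $A=0$ and $A_x>0$. Either $x>0$, or $x=0$, $k=1$ and $l$ is even. In both cases $B=H_l(x,1)>0$, so $\Pi<0$ by (11).

For (b), we have $A=1$ and $l\ge1$. Take $\tau=1$ and let $x$ be the largest zero of $H_l(\cdot,-1)$. Then $B=0$ and $B_x>0$, so again $\Pi<0$. ■

### A.1 Proof of Proposition 1

By scaling we may take $\sigma=t=1$. We assume $\alpha\ne0$ and write $K=K^1$.

*Step 1. Reduction to a smooth weight.* For a finite positive measure $w$, let $f^w$ minimize $\int(1-F)^2dw+\|F\|^2$. Then

$$f^w=K\big((1-f^w)w\big)=\Big(\mathrm{Id}+\int K_x\otimes K_x\,dw\Big)^{-1}\int K_x\,dw.\tag{12}$$

Write $\alpha=\varsigma|\alpha|$, where $|\alpha|$ is the variation measure and $\varsigma=\pm1$. Put $w=|\alpha|/(|1-f|+\varepsilon)$. The hypothesis gives $\alpha=(1-f+\varepsilon\varsigma)w$. Hence $d=f-f^w$ satisfies $d=K((\varepsilon\varsigma-d)w)$, and

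$$\|d\|^2=\int(\varepsilon\varsigma-d)\,d\;dw\le\frac{\varepsilon^2}4\,w(\mathbb R)\le\frac\varepsilon4\,|\alpha|(\mathbb R).$$

Next convolve $w$ with a normal density of small variance. Since $x\mapsto K_x$ is bounded and Lipschitz, (12) shows that $f^w$ changes arbitrarily little in norm.

By (4), the condition $0\le g\le2$ is preserved under limits in $\mathcal H_1$. We may therefore assume that

$$d\alpha=w(x)(1-f(x))\,dx,$$

where $w$ is a strictly positive Schwartz function. The density of $\alpha$ is then a nonzero Schwartz function.

*Step 2. A conserved quantity.* Let $U$ be the bounded solution of $U_s=\frac12U_{xx}$ with initial value $\sqrt{2\pi}\,w(1-f)$. Then

$$U(\cdot,\tfrac12)=g,\qquad U(\cdot,1)=f.$$

The functions $U(\cdot,s)$ are Schwartz uniformly in $s\in[0,1]$. They are real analytic and nonconstant for $s>0$.

Put $V(x,s)=U_x(x,1-s)$, which solves the backward heat equation. For $c\in\{0,2\}$ define

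$$\Psi^c(x,s)=\frac{c^2}2+\int_{-\infty}^x(U(\xi,s)-c)\,V(\xi,s)\,d\xi.$$

Differentiation under the integral shows that $(U-c,V,\Psi^c)$ satisfies the equations of Lemma 3. Moreover,

$$\Psi^c(x,\tfrac12)=\tfrac12(g(x)-c)^2,\qquad\Psi^2(x,0)=\Psi^0(x,0)+2(1-f(x)).\tag{13}$$

The integral over the whole line is independent of $s$, and it vanishes at $s=\frac12$. Thus $\Psi^c\to c^2/2$ as $|x|\to\infty$, uniformly in $s$.

*Step 3. $\Psi^c\ge0$ on $\mathbb R\times[0,\frac12]$.* Otherwise $\Psi^c$ attains a negative minimum over this strip at some $(x_0,s_0)$. By (13), $s_0<\frac12$. Lemma 3 excludes $s_0>0$. Its part (b) also excludes $s_0=0$, unless $U(x_0,0)=c$. We treat this remaining case first for $c=0$ and then for $c=2$.

If $c=0$, then $f(x_0)=1$. Since $f$ is analytic and nonconstant, $(1-f)f'<0$ immediately to the right of $x_0$. There

$$\Psi^0_x(\cdot,0)=\sqrt{2\pi}\,w(1-f)f'<0,$$

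contradicting minimality. So $\Psi^0\ge0$.

If $c=2$, then $U(x_0,0)>0$, so $f(x_0)<1$. By (13), $\Psi^2(x_0,0)>\Psi^0(x_0,0)\ge0$, again a contradiction.

*Step 4. Conclusion.* Suppose $g(x_0)=c$. By (13), $x_0$ minimizes $\Psi^c(\cdot,\frac12)$, with value 0. Lemma 3(a) then gives negative values of $\Psi^c$ with $s<\frac12$, contradicting Step 3.

Hence $g$ takes neither of the values 0 and 2. Since $g$ vanishes at infinity, $g<2$. If $g$ were negative everywhere, then $f<0$, so $U(\cdot,0)>0$ and therefore $g>0$, which is absurd. Thus $0<g<2$ in the smooth case, and $0\le g\le2$ in general.

Finally, $g$ is continuous and vanishes at infinity, and $G_1$ is a strictly positive density. So $0<f<2$ unless $g=0$. ■

## Appendix B. Consistency on the Line

We work under the assumptions of Theorem 5. Thus $\sigma\le\lambda$, $\sigma\to0$ and $m\sigma\to\infty$. Write

$$K=K^\sigma,\qquad p=K\rho_X,\qquad[F]_T(x)=\sup_{|x'-x|\le T\sigma}|F(x')|.$$

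Probabilities refer to $\mathbf z$ and an independent point $x$ drawn from $\rho_X$. Call $x$ *bad* if $f_\rho(x)\ne0$ and $f_\rho(x)f_{\mathbf z}(x)\le0$. Constants $C$ depend only on $\phi$. By (6),

$$\int\frac{\sqrt{K(x,t)}}{p(x)}\,d\rho_X(x)\le2\qquad\forall t\in\mathbb R.\tag{14}$$

The first lemma says that $f_{\mathbf z}$ acts as a Parzen window rule wherever it is locally small.

**Lemma 4** *For every $\eta>0$ there are $T,\varepsilon>0$ such that*

$$\limsup_{m\to\infty}\mathrm{Prob}\{x\text{ is bad and }[f_{\mathbf z}]_T(x)\le\varepsilon\}\le\eta.$$

**Proof** Let $\hat f(x)=\frac1{mp(x)}\sum_iy_iK(x,x_i)$. We first recall the standard argument that $\hat f(x)\to f_\rho(x)$ in probability.

Given $x$, its variance is at most $1/(mp(x))$. Integrating (14) over $t\in X$ gives $\int p^{-1}d\rho_X\le C/\sigma$, so the mean variance tends to zero.

Its conditional mean is $\mathcal Af_\rho$, where $\mathcal Ah=K(h\rho_X)/p$. By (14), $\mathcal A$ has norm at most 2 on $L^1(\rho_X)$. For continuous $h$, we have $\mathcal Ah\to h$ boundedly on the support of $\rho_X$. Indeed, points farther than $r$ from $x$ contribute at most $e^{-r^2/(2\sigma^2)}$ to $p(x)$, whereas

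$$p(x)\ge e^{-r^2/(8\sigma^2)}\rho_X([x-r/2,x+r/2]).$$

By density, $\mathcal Af_\rho\to f_\rho$ in $L^1(\rho_X)$.

Now (7) gives $2\lambda f_{\mathbf z}=\frac1m\sum_ia_iK_{x_i}$, so $\sum_ia_if_{\mathbf z}(x_i)\ge0$. If $|f_{\mathbf z}(x_i)|>1$, then $a_if_{\mathbf z}(x_i)\le-|a_i|$. Otherwise $|a_i|\le L$. Hence $\frac1m\sum_i|a_i|\le2L$.

Since $\phi$ is differentiable at 0, the bound $|f_{\mathbf z}(x_i)|\le\varepsilon$ implies $|a_i-\kappa y_i|\le\varpi(\varepsilon)$, where $\varpi(\varepsilon)\to0$ as $\varepsilon\to0$. So $[f_{\mathbf z}]_T(x)\le\varepsilon$ implies

$$\Big|\frac{2\lambda f_{\mathbf z}(x)}{p(x)}-\kappa\hat f(x)\Big|\le\frac1m\sum_i\Big(\varpi(\varepsilon)+e^{-T^2/4}(|a_i|+\kappa)\Big)\frac{\sqrt{K(x,x_i)}}{p(x)}.$$

By (14), the right side has expectation at most $2\varpi(\varepsilon)+Ce^{-T^2/4}$. At a bad point, the left side is at least $\kappa|f_\rho(x)|-\kappa|\hat f(x)-f_\rho(x)|$.

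Choose $u_0>0$ with $\rho_X\{0<|f_\rho|<u_0\}\le\eta/2$. Markov's inequality gives the claim for small $\varepsilon$ and large $T$. ■

The second lemma uses Proposition 1 to construct a bounded regularizing function with the correct sign.

**Lemma 5** *For $0<\delta<1$ there are a fixed set $X^\circ$ with $\rho_X(X^\circ)\ge1-\delta$ and nonrandom functions $f^\circ=G_\sigma*g^\circ\in\mathcal H_\sigma$ such that, for large $m$,*

$$|g^\circ|\le3,\qquad\mathbf E\,\lambda\|f_{\mathbf z}-f^\circ\|^2\le C\delta.\tag{15}$$

*Moreover, for each fixed $T$, uniformly on $X^\circ$,*

$$f_cf^\circ\ge-o(1),\qquad[f^\circ]_T^2\le2e^{2T^2}|f^\circ|+o(1).\tag{16}$$

**Proof** By inner regularity, choose finitely many disjoint compact sets $X_j$ of total mass at least $1-\delta$ with the following property. On each, $P(1|x)$ oscillates by at most $\delta$, and $f_\rho$ is everywhere positive, everywhere negative or zero. Let $X^\circ$ be their union.

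On $X_j$ put $\chi(x,y)=\inf_{x'\in X_j}P(y|x')/P(y|x)$, with $0/0=0$. Elsewhere put $\chi=0$. Then $\int(1-\chi)\,d\rho\le2\delta$.

The restriction of $\chi\rho$ to $X_j\times Y$ has a constant regression function, with the sign of $f_\rho$ on $X_j$. Let $f_j=G_\sigma*g_j$ be its minimizer in (2). As in Section 3.1, Proposition 1 shows that $g_j$ weakly has this sign and that $|g_j|\le2$. If the constant is zero, then $f_j=0$.

Since $|f_j|\le2$, the coefficients in (7) are bounded by $C$. Hence

$$|f_j(x)|+|g_j(x)|\le C\lambda^{-1}\exp\{-\mathrm{dist}(x,X_j)^2/(2\sigma^2)\}.$$

Put $f^\circ=\sum_jf_j$ and $g^\circ=\sum_jg_j$. The sets $X_j$ are a positive distance apart. Thus $|g^\circ|\le3$ for large $m$, and $f^\circ-f_j\to0$ uniformly on a neighborhood of $X_j$. Lemma 2, with $h=f_j$ on $X_j$, gives (15). The first part of (16) follows as well.

For the second part, use the identity

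$$G_\sigma(x'-t)^2=e^{2|x-x'|^2/\sigma^2}G_\sigma(x-t)\,G_\sigma(2x'-x-t).$$

Since $g_j$ has one sign, the Schwarz inequality gives

$$f_j(x')^2\le e^{2|x-x'|^2/\sigma^2}|f_j(x)|\,|f_j(2x'-x)|\le2e^{2|x-x'|^2/\sigma^2}|f_j(x)|.$$

This proves (16). ■

### B.1 Proof of Theorem 5

It suffices to prove that $\mathrm{Prob}\{x\text{ is bad}\}\to0$. Passing to subsequences, we may assume that the law of $p(x)/\lambda$ converges weakly on $[0,\infty]$.

Fix $\eta>0$, and choose $M\ge1$ such that the limit law gives $[M,\infty)$ mass less than $\eta$. If $M_m\to\infty$ slowly enough, the subsets

$$X_{\rm lo}=\{p\le M\lambda\},\qquad X_{\rm hi}=\{p\ge M_m\lambda\}$$

of $X$ cover all but mass $\eta$ for large $m$. Take $T,\varepsilon$ from Lemma 4 and $f^\circ$ from Lemma 5. Put $d=f_{\mathbf z}-f^\circ$.

*Points of low mass.* Write $d=G_\sigma*q$. Then $d^2\le G_\sigma*q^2$. Also $G_\sigma(x'-t)\le C_T\sigma^{-1}\sqrt{K(x,t)}$ when $|x'-x|\le T\sigma$. By (4), (14) and (15),

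$$\mathbf E\int_{X_{\rm lo}}[d]_T^2\,d\rho_X\le C\,C_TM\delta.$$

Choose $\varepsilon_1>0$ with $\varepsilon_1+(3e^{2T^2}\varepsilon_1)^{1/2}\le\varepsilon$. Suppose that $x\in X^\circ$ is bad and $[d]_T(x)\le\varepsilon_1$. For large $m$, (16) gives first $|f^\circ(x)|\le\varepsilon_1$ and then $[f_{\mathbf z}]_T(x)\le\varepsilon$. By Lemma 4,

$$\limsup_m\mathrm{Prob}\{x\in X_{\rm lo}\text{ is bad}\}\le\eta+\delta+C\,C_TM\delta/\varepsilon_1^2.\tag{17}$$

*Points of high mass.* Let $D$ and $D'$ be the neighborhoods of $X_{\rm hi}$ in $\mathbb R$ of radii $\sqrt{M_m}\,\sigma$ and $2\sqrt{M_m}\,\sigma$.

The sum of $p$ over any $\sigma$-separated set is at most $C$. A maximal such subset of $X_{\rm hi}$ therefore has at most $C/(M_m\lambda)$ points. So $D'$ is covered by at most $C/(\sqrt{M_m}\lambda)$ intervals of length $\sigma$. Any of these that meets $X_{\rm lo}$ has mass at most $\sqrt e\,M\lambda$. Writing $|D|$ for Lebesgue measure, we get

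$$\lambda|D|/\sigma\to0,\qquad\rho_X(X_{\rm lo}\cap D')\to0.\tag{18}$$

Choose a uniformly continuous $\psi:\mathbb R\to[-1,1]$ with $\mathcal E^\phi(\psi)\le\inf\mathcal E^\phi+\eta$, the infimum being over measurable functions. Let $g^\sharp$ equal $\psi$ on $D$ and $g^\circ$ elsewhere, and put $f^\sharp=G_\sigma*g^\sharp$.

Then $|f^\sharp|\le3$. We have $f^\sharp-\psi\to0$ uniformly on $X_{\rm hi}$ and $f^\sharp-f^\circ\to0$ uniformly outside $D'$. By (4) and (18), $\lambda\|f^\sharp\|^2\le\lambda\|f^\circ\|^2+o(1)$. Since $\lambda\|f_{\mathbf z}\|^2\le\phi(0)$, it follows from (15) that

$$\mathbf E\big[\lambda\|f^\sharp\|^2-\lambda\|f_{\mathbf z}\|^2\big]\le C\sqrt\delta+o(1).$$

Let $\pi_3$ be the projection onto $[-3,3]$. The function $\phi\circ\pi_3$ is Lipschitz and at most $\phi$. For a Lipschitz loss, the expected uniform deviation between empirical and true errors on the ball of radius $R$ in $\mathcal H_\sigma$ is at most $CR/\sqrt m$ (Bartlett and Mendelson, 2002). Here $R^2=\phi(0)/\lambda=o(m)$. Comparing $f_{\mathbf z}$ with $f^\sharp$ in (1) therefore gives

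$$\mathbf E\,\mathcal E^\phi(\pi_3f_{\mathbf z})\le\mathcal E^\phi(f^\sharp)+C\sqrt\delta+o(1).$$

On $X_{\rm lo}\setminus D'$ we have $|\pi_3f_{\mathbf z}-f^\sharp|\le|d|+o(1)$. By (5) and (15), $\mathbf E\int_{X_{\rm lo}}|d|\,d\rho_X\le C\sqrt{M\delta}$. The rest of $X\setminus X_{\rm hi}$ has mass at most $\eta+o(1)$. Subtracting these contributions and using the choice of $\psi$, we obtain

$$\mathbf E\int_{X_{\rm hi}}\Big[Q_{f_\rho(x)}(\pi_3f_{\mathbf z}(x))-\min Q_{f_\rho(x)}\Big]d\rho_X\le C(\eta+\sqrt{M\delta})+o(1).\tag{19}$$

*Conclusion.* The integrand in (19) is nonnegative. At a bad point it is at least

$$\Gamma(x)=\phi(0)-\min Q_{f_\rho(x)}.$$

The function $\Gamma$ is independent of $m$, bounded by $\phi(0)$, and positive wherever $f_\rho\ne0$. Combine (17) and (19), then let $\delta\to0$ and afterwards $\eta\to0$. This gives $\mathbf E[\Gamma(x)\mathbf 1_{\{x\text{ is bad}\}}]\to0$, and hence $\mathrm{Prob}\{x\text{ is bad}\}\to0$. ■
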